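\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\refname}{REFERENCES}

\title{A Short Proof of the Existence Theorem for Ruling Vectors in Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player in a repeated game can sometimes impose a linear relation on the payoffs, however her opponent behaves. Tan, Su, Wu and Wang described this control through ruling vectors. Their existence theorem concerns two-player two-action games: every strict Markov strategy has a nonzero ruling vector if and only if the continuation probability is constant or the expected number of rounds is infinite. Their proof of necessity is a sketch that inverts a series of transition matrices. In this paper, we give a complete elementary proof, in which necessity follows by playing tit-for-tat against three kinds of fixed action sequences. For two-player two-action games we also determine when each individual Markov strategy has a nonzero ruling vector. One of the two conditions is necessary whenever the opponent's first move affects the probability of the player's second move, but an example shows that some other strict Markov strategies control payoffs under neither condition. Finally, we extend the existence theorem to finite games in which the player has at least two actions, and no more actions than her opponents have joint action profiles.
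\end{abstract}

\section{INTRODUCTION}

Repeated games are the standard model of long-term interaction. They allow a player to answer her opponent's past behavior, as tit-for-tat does by copying the opponent's last move \cite{Axelrod}. Such answers can give one player considerable power. Press and Dyson \cite{Press} found \textit{zero-determinant strategies}, which impose a linear relation on the long-run payoffs of the prisoner's dilemma. Akin \cite{Akin} explained them by a telescoping sum, and this explanation carries over to games with a constant continuation probability \cite{Hilbe,McAvoy}. In that setting, Ichinose and Masuda \cite{Ichinose} classified the memory-one strategies that enforce linear payoff relations in the prisoner's dilemma. Dimou and McAvoy \cite{Dimou} characterized the constraints enforceable with arbitrary memory.

Tan, Su, Wu and Wang \cite{Tan} allowed the continuation probability to vary from round to round. They introduced \textit{ruling vectors}, the functions of the action profile whose weighted average a strategy holds at zero. Their existence theorem \cite[Theorem 5]{Tan} states that, in a two-player two-action game, every strict Markov strategy has a ruling vector exactly when the continuation probability is constant or the expected number of rounds is infinite.

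The difficult direction is necessity. The argument in \cite{Tan}, the only one we know, is presented as a sketch. It forms the $4\times4$ transition matrix of two Markov strategies and sums a weighted series of its powers. It then writes the inverse of that sum as a cubic polynomial in the matrix and eliminates the opponent's parameters. The inversion and the elimination are not carried out there.

In this paper, we prove the theorem without matrices. Against tit-for-tat, one isolated move of the opponent is echoed once, in the following round. A ruling vector must make the move and its echo cancel, whenever the move is made. Hence the weights of consecutive rounds have a constant ratio, unless the vector vanishes.

The abstract and proof sketch of \cite{Tan} suggest a stronger assertion: outside the two cases, \emph{no} strict Markov strategy has a nonzero ruling vector. We show that this assertion is false as it stands. We prove it for all strategies in which the opponent's first move affects the probability of the player's second move, and we list the exceptions exactly.

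Several ingredients come from earlier work. Sufficiency is Akin's telescoping argument in the weighted form of \cite[Theorem 3]{Tan}, which we reprove. Fixed action sequences serve as tests in \cite{Duersch,Dimou}, and Ueda \cite{Ueda} studied payoff control by tit-for-tat without discounting. Our classification of individual strategies uses the familiar comparison of two strategies that differ after a single history. Kangas \cite{Kangas} applied such a comparison to payoff control when the opponent decides when to stop, and the resulting equation is a time-dependent relative of the next-round correction condition of \cite{McAvoy,Dimou}. The idea that a time-invariant trade-off forces geometric weights goes back to Strotz \cite{Strotz}. No result of these papers is assumed below.

Section \ref{sec:prelim} sets up the model, and Section \ref{sec:ruling} recalls ruling strategies and ruling vectors. Section \ref{sec:markov} contains the whole proof of the existence theorem. Section \ref{sec:further} treats individual strategies and larger games, and Section \ref{sec:discussion} concludes.

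\section{PRELIMINARIES}
\label{sec:prelim}

This section recalls the model of \cite{Tan}: first the game played in each round, and then the rule for repeating it.

\subsection{Games in strategic form}

Except in Section \ref{sec:larger}, there are two players with two actions each, labelled $0$ and $1$. In an action profile $(a,b)$, player 1 takes $a$ and player 2 takes $b$, and player $i$ receives $u_i(a,b)$. We identify a mixed action with its probability $x\in[0,1]$ of taking action $1$. Vectors indexed by profiles are written as functions of $(a,b)$. In particular, $a$ also denotes the vector $(a,b)\mapsto a$, and a number denotes a constant vector.

\subsection{Repeated games}

After round $t$, the game continues with probability $c(t)$, independently of the actions taken. The probability of reaching round $t$ and the expected number of rounds are
\[
p_t=c(1)\cdots c(t-1),\qquad L=\sum_{t\ge1}p_t\in[1,\infty].
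\]
Thus $1=p_1\ge p_2\ge\cdots\ge0$. The game is \textit{$\delta$-repeated}, with $\delta\in[0,1)$, if $p_{t+1}=\delta p_t$ for all $t\ge1$. This means that $c(t)=\delta$ in every round that can be reached. The other values of $c$ play no role.

A \textit{strategy} assigns a mixed action to each finite history of profiles. Given the history, the players randomize independently. A pair of strategies thus generates a random sequence of profiles $(a_t,b_t)_{t\ge1}$.

\begin{definition}[Effective payoff]
The weighted average of a vector $f$ is
\[
\bar f=\lim_{T\to\infty}\frac{\sum_{t=1}^{T}p_t\,\E f(a_t,b_t)}{\sum_{t=1}^{T}p_t},
\]
when the limit exists. The \textit{effective payoff} of player $i$ is $\bar u_i$.
\end{definition}

\section{RULING STRATEGY}
\label{sec:ruling}

We now recall the two notions of control from \cite{Tan}. The controlling player is always player 1.

\begin{definition}[Ruling strategy]
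A strategy of player 1 is a \textit{ruling strategy} if, against every strategy of player 2, the effective payoffs exist and satisfy one fixed relation $\alpha_1\bar u_1+\alpha_2\bar u_2+\gamma=0$. The relation must be non-trivial, that is, it must fail for some pair of strategies.
\end{definition}

\begin{definition}[Ruling vector]
A vector $f$ is a \textit{ruling vector} of a strategy of player 1 if $\bar f=0$ against every strategy of player 2.
\end{definition}

The zero vector always qualifies, so the existence question concerns nonzero vectors. Every ruling strategy has a nonzero ruling vector, namely $\alpha_1u_1+\alpha_2u_2+\gamma$. When $L<\infty$, the condition $\bar f=0$ reads
\begin{equation}
\sum_{t\ge1}p_t\,\E f(a_t,b_t)=0.
\label{eq:ruling}
\end{equation}

\section{MARKOV RULING STRATEGY}
\label{sec:markov}

We first construct ruling vectors for Markov strategies in two classes of games. We then show that tit-for-tat has no nonzero ruling vector in any other game, which proves the existence theorem.

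\begin{definition}[Markov strategy]
A \textit{Markov strategy} $(x_1,q)$ takes action $1$ with probability $x_1$ in the first round, and with probability $q(a,b)$ after any round with profile $(a,b)$. It is \textit{strict} unless it uses the same mixed action after every history.
\end{definition}

\begin{example}[Tit-for-tat]
The strategy $x_1=0$, $q(a,b)=b$ opens with $0$ and then copies player 2. It is a strict Markov strategy.
\label{ex:tft}
\end{example}

\begin{theorem}[Ruling vectors in the two cases]
If the game is $\delta$-repeated or $L=\infty$, then every Markov strategy has a nonzero ruling vector.
\label{thm:suff}
\end{theorem}

\begin{proof}
Put $\mu_t=\E a_t$, so that $\mu_1=x_1$ and $\E q(a_t,b_t)=\mu_{t+1}$. For every number $\delta$,
\begin{equation}
\sum_{t=1}^{T}p_t\,\E\big[a_t-\delta q(a_t,b_t)\big]
=x_1+\sum_{t=1}^{T-1}(p_{t+1}-\delta p_t)\mu_{t+1}-\delta p_T\mu_{T+1}.
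\label{eq:telescope}
\end{equation}

In a $\delta$-repeated game the right side tends to $x_1$, so $a-\delta q-x_1/L$ is a ruling vector. It is nonzero because $a-\delta q$ is positive for $a=1$ and non-positive for $a=0$.

If $L=\infty$, take $\delta=1$. The right side is then $x_1$ minus a convex combination of $\mu_2,\dots,\mu_{T+1}$, so it lies in $[-1,1]$. Hence $a-q$ is a ruling vector. If this vector is zero, then $\mu_t=x_1$ for all $t$, and $a-x_1$ is a nonzero ruling vector.
\end{proof}

\begin{theorem}[Existence theorem, stated in \cite{Tan}]
In a two-player two-action repeated game, every strict Markov strategy has a nonzero ruling vector if and only if the game is $\delta$-repeated or $L=\infty$.
\label{thm:main}
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:suff}. For necessity, suppose that $L<\infty$ and that the game is not $\delta$-repeated for any $\delta\in[0,1)$. In particular, $p_2>0$. Let $f$ be a ruling vector of tit-for-tat. We show that $f=0$ by applying Eq.~\eqref{eq:ruling} to three kinds of opponent.
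\begin{enumerate}
\item \textit{Player 2 always takes $0$.} Every profile is $(0,0)$, so $f(0,0)=0$.

\item \textit{Player 2 takes $1$ in round $t$ only.} The profiles are $(0,1)$ in round $t$, $(1,0)$ in round $t+1$, and $(0,0)$ otherwise. Therefore
\begin{equation}
p_tf(0,1)+p_{t+1}f(1,0)=0\qquad\text{for every }t\ge1.
\label{eq:echo}
\end{equation}
If $f(1,0)\ne0$, then $p_{t+1}=\delta p_t$ for all $t$ with one constant $\delta$, and $\delta=p_2\in[0,1)$ because $L<\infty$. This was excluded. So $f(1,0)=0$, and the case $t=1$ gives $f(0,1)=0$.

\item \textit{Player 2 takes $1$ in rounds $1$ and $2$ only.} The profile $(1,1)$ occurs only in round $2$, and $f$ vanishes on all other profiles. So $p_2f(1,1)=0$, and $f(1,1)=0$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Markov opponents suffice]
The sketch in \cite{Tan} tests only Markov opponents, and the theorem also holds under that restriction. Keep the assumptions of the necessity proof. The first test is Markov, and it lets us write $f=\alpha a+\beta b+\eta ab$. If player 2 takes $1$ with probability $y$ in every round, the sum in Eq.~\eqref{eq:ruling} is a polynomial in $y$ whose $y^2$ coefficient is $\eta(L-1)$. Hence $\eta=0$. Next let player 2 open with $1$, repeat a $1$ with probability $z$, and always repeat a $0$. Then $\sum_t z^{t-1}(\beta p_t+\alpha p_{t+1})=0$ for all $z\in(0,1)$. Comparing coefficients gives Eq.~\eqref{eq:echo}, so $\alpha=\beta=0$.
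\end{remark}

\section{INDIVIDUAL STRATEGIES AND LARGER GAMES}
\label{sec:further}

The existence theorem is now proved, and this section goes beyond it. We first decide, for each Markov strategy, in which games it has a nonzero ruling vector. We then allow more players and actions.

\subsection{Ruling vectors of a given strategy}

Extend each vector $g$ to mixed actions of player 1, and record the effect of player 2's move on it, by
\[
g(x,b)=(1-x)g(0,b)+xg(1,b),\qquad \Delta g(x)=g(x,1)-g(x,0).
\]
Both are affine in $x$. For a Markov strategy $(x_1,q)$, let $R_t$ be the set of mixed actions that it can use in round $t$. Thus $R_1=\{x_1\}$, and $R_{t+1}$ consists of the values $q(a,b)$ with $b$ arbitrary and $a$ of positive probability under some $x\in R_t$.

\begin{definition}[First responsive round]
Let $\tau$ be the least $t$ such that $\Delta q(x)\ne0$ for some $x\in R_t$. If there is no such $t$, put $\tau=\infty$.
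\end{definition}

Intuitively, $\tau$ is the first round in which player 2 can shift the probability of player 1's next move.

\begin{theorem}[Existence for a given strategy]
In a two-player two-action game with $L<\infty$, a Markov strategy has a nonzero ruling vector if and only if $\tau=\infty$, or there is $\delta\in[0,1)$ with $p_{t+1}=\delta p_t$ for all $t\ge\tau$.
\label{thm:each}
\end{theorem}

\begin{proof}
\textit{Sufficiency.} Let $X_t\in R_t$ be player 1's mixed action in round $t$. For $t<\tau$,
\[
\mu_{t+1}=\E q(X_t,b_t)=\E q(X_t,0)=q(\mu_t,0).
\]
So the numbers $\mu_t$ with $t\le\tau$ do not depend on player 2. Let $T\to\infty$ in Eq.~\eqref{eq:telescope}, taking $\delta=0$ if $\tau=\infty$. The limit $K$ involves only these numbers. Hence $a-\delta q-K/L$ is a ruling vector, and it is nonzero as in Theorem \ref{thm:suff}.

\textit{Necessity.} Let $f\ne0$ be a ruling vector and let $\tau<\infty$. We may assume $p_{\tau+1}>0$, since otherwise $\delta=0$ works. Let $V_t(x)$ be the expectation of $\sum_{k\ge t}p_kf(a_k,0)$ when player 1 uses $x$ in round $t$ and then follows $q$, while player 2 always takes $0$. This function is affine in $x$, and $V_t(x)=p_tf(x,0)+V_{t+1}(q(x,0))$. Its slope $w_t$ therefore satisfies
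\begin{equation}
w_t=\beta p_t+\lambda w_{t+1},\qquad \beta=f(1,0)-f(0,0),\quad\lambda=q(1,0)-q(0,0).
\label{eq:slope}
\end{equation}

Given $x\in R_t$, choose a history $h$ of length $t-1$ that player 1's strategy allows and after which she uses $x$. Let player 2 take her actions from $h$ in the first $t-1$ rounds. Afterwards she takes $0$, except that she takes $b$ in round $t$ if $h$ has occurred. The history $h$ has positive probability, and given $h$, the expected sum from round $t$ on is $p_tf(x,b)+V_{t+1}(q(x,b))$. Nothing else in Eq.~\eqref{eq:ruling} depends on $b$. Comparing $b=1$ with $b=0$ gives
\begin{equation}
p_t\,\Delta f(x)+w_{t+1}\,\Delta q(x)=0\qquad(t\ge1,\ x\in R_t).
\label{eq:indiff}
\end{equation}

Every $R_t$ with $t>\tau$ has at least two points. For $t=\tau+1$ this follows from the definition of $\tau$. If $R_t$ has two points, then both actions can occur in round $t$, so $R_{t+1}$ is the whole range of the nonconstant vector $q$.

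An affine function with two zeros vanishes identically. So Eq.~\eqref{eq:indiff} at $t=\tau+1$ gives $\Delta f\equiv-\kappa\,\Delta q$ for a constant $\kappa$. For the same reason, every $R_t$ with $t\ge\tau$ contains a point where $\Delta q\ne0$. At this point Eq.~\eqref{eq:indiff} gives $w_{t+1}=\kappa p_t$. Substituting into Eq.~\eqref{eq:slope} at $t+1$, we obtain
\[
\kappa p_t=(\beta+\lambda\kappa)\,p_{t+1}\qquad(t\ge\tau).
\]
If $\beta+\lambda\kappa=0$, then $\kappa=0$, so $\beta=0$ and $\Delta f\equiv0$. Then $f$ is constant, which is impossible for a nonzero ruling vector. Thus $\delta=\kappa/(\beta+\lambda\kappa)$ works. It lies in $[0,1)$ because $p_\tau>0$ and $L<\infty$.
\end{proof}

\begin{corollary}
In a two-player two-action game, the Markov strategies fall into three classes.
\begin{enumerate}
\item[(i)] If $\Delta q(x_1)\ne0$, a nonzero ruling vector exists if and only if the game is $\delta$-repeated or $L=\infty$. In particular, the strategy can be a ruling strategy only in these two cases.
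\item[(ii)] If $\Delta q\equiv0$, or if $x_1\in\{0,1\}$ and $q(x_1,0)=q(x_1,1)=x_1$, a nonzero ruling vector exists in every game.
\item[(iii)] Otherwise, a nonzero ruling vector exists if and only if $L=\infty$, or there is $\delta\in[0,1)$ with $p_{t+1}=\delta p_t$ for all $t\ge2$.
\end{enumerate}
\label{cor:classes}
\end{corollary}

\begin{proof}
By Theorems \ref{thm:suff} and \ref{thm:each}, it is enough to compute $\tau$. Clearly $\tau=1$ in (i) and $\tau=\infty$ in (ii). In (iii), $x_1$ is the only zero of $\Delta q$. If $0<x_1<1$, then $R_2$ is the range of $q$, which has at least two points. If $x_1\in\{0,1\}$, then $R_2$ is the single point $q(x_1,0)=q(x_1,1)$, which differs from $x_1$ because (ii) fails. In both cases $R_2$ contains a point other than $x_1$, so $\tau=2$.
\end{proof}

Class (i) contains every Markov strategy outside a hypersurface in $[0,1]^5$. The other two classes nevertheless contain strict Markov strategies. For instance, the strategy that repeats its own first move is in class (ii). The next example lies in class (iii) and controls actual payoffs.

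\begin{example}[Control with a non-constant continuation probability]
Consider the prisoner's dilemma, with $1$ for cooperation. Let $c(1)=1$ and $c(t)=1/2$ for $t\ge2$. Then $(p_t)=(1,1,\frac12,\frac14,\dots)$ and $L=3$, so neither condition of Theorem \ref{thm:main} holds. The payoffs and player 1's strategy are given by $x_1=0$ and
\[
\begin{array}{c|cccc}
(a,b)&(1,1)&(1,0)&(0,1)&(0,0)\\\hline
u_1&3&0&5&1\\
u_2&3&5&0&1\\
q&1&0&1&1
\end{array}
\]
The table shows that $u_1+4u_2=10+10(a-q/2)$. Against every opponent $\mu_2=1$, so Eq.~\eqref{eq:telescope} with $\delta=1/2$ has the limit $1/2$. Therefore
\[
\bar u_1+4\bar u_2=10+10\cdot\frac{1/2}{3}=\frac{35}{3}.
\]
This relation is non-trivial, since permanent mutual cooperation gives $15$. So this strict Markov strategy is a ruling strategy.
\label{ex:counter}
\end{example}

\subsection{More players and more actions}
\label{sec:larger}

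Now let player 1 have a finite action set $A$ with $|A|\ge2$, and let $B$ be the finite set of joint action profiles of all other players. Markov strategies and ruling vectors are defined as before, with $a\in A$ and $b\in B$.

\begin{theorem}[Existence theorem in larger games]
If $|A|\le|B|$, then every strict Markov strategy of player 1 has a nonzero ruling vector if and only if the game is $\delta$-repeated or $L=\infty$. If $|A|>|B|$, the ``only if'' part is false.
\label{thm:larger}
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:suff} applies when $a$ is read as the indicator of one fixed action, and $x_1$ and $q$ as the probabilities of that action.

Let $|A|\le|B|$. Choose a surjection $\varphi:B\to A$ and an element $0\in B$, and write $0$ also for $\varphi(0)$. Let player 1 open with $0$ and answer $b$ with $\varphi(b)$. This is a strict Markov strategy. Suppose that neither condition holds, and repeat the three tests of Theorem \ref{thm:main} on a ruling vector $f$. The constant sequence $0$ gives $f(0,0)=0$. A single $b$ in round $t$ gives $p_tf(0,b)+p_{t+1}f(\varphi(b),0)=0$ for all $t$, so both values vanish. The sequence $b,b',0,0,\dots$ then gives $f(\varphi(b),b')=0$. Since $\varphi$ is onto, $f=0$.

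Let $|A|>|B|$, and consider the game with exactly two rounds, which satisfies neither condition. Fix a Markov strategy and try $f(a,b)=g(a)$. Eq.~\eqref{eq:ruling} holds if $\E[g(a_1)+g(a_2)]=0$ for each first move $b_1\in B$. These $|B|$ homogeneous linear equations in $|A|$ unknowns have a nonzero solution.
\end{proof}

\section{DISCUSSION AND CONCLUSIONS}
\label{sec:discussion}

The existence theorem of Tan, Su, Wu and Wang rests on two short computations. A telescoping sum produces the ruling vectors, and the echo equation \eqref{eq:echo} shows that tit-for-tat alone rules out every other continuation rule. The same proof covers, for example, any game of two or more players who all have the same finite number $m\ge2$ of actions.

For a single strategy in a two-player two-action game of finite expected length, the continuation probability must be constant only from the first round in which the opponent can influence the player. That round is the first, the second, or never. In the second case the admissible weights are $1,\theta,\theta\delta,\theta\delta^2,\dots$, which is the quasi-hyperbolic form of Phelps and Pollak \cite{Phelps}. The claim that strict Markov ruling strategies exist only in the two cases of Theorem \ref{thm:main} therefore needs a restriction such as the one in Corollary \ref{cor:classes}(i). We have not classified individual strategies in larger games, and Theorem \ref{thm:larger} shows that new exceptions arise there.

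\end{document}
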